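# Truncated Lanczos Operators: Sum Rule, Compression, & an Incompressible Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the bond dimension that the Lanczos operators $O_n$ of a translation-invariant, finite-range spin chain need after truncation. A sum rule for their almost-Schmidt values shows that faster growth of the Lanczos coefficients $b_n$ gives a *smaller* bound. If $b_{n-1}\le 2b_n$, a bond dimension $e^{O((n/b_n)\log n)}$ retains any fixed fraction (below one) of the weight at a bond. For the chaotic Ising chain this is $e^{O(\log^2 n)}$, unconditionally for infinitely many $n$, and for all large $n$ under the operator growth hypothesis. These upper bounds do not control the error per site. We then construct a solvable chain, with local dimension $2q\ge4$ and $b_n=\sqrt{6n}$, that needs bond dimension $q^{\Theta(\sqrt n)}$ at every fixed error below one, whether measured at a bond or per site. At this growth rate our bound is therefore sharp up to a factor $\log n$ in the exponent. No compression scheme can keep the Lanczos operators of all chains at polynomial bond dimension, even with 99% error.

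## I. Introduction

The recursion method describes the dynamics of an operator $O$ by orthonormalizing its nested commutators with the Hamiltonian. With $\mathcal L=[H,\cdot\,]$, $O_0=O$ and $b_0=0$, the Lanczos operators obey

$$b_nO_n=\mathcal LO_{n-1}-b_{n-1}O_{n-2}. \tag{1}$$

The obstacle is storage, since $O_n$ can contain exponentially many operator strings. Parker, Cao and Zaletel [1] proposed to hold $O_n$ as an infinite matrix product operator (iMPO). They compress it by truncating the *almost-Schmidt decomposition*

$$O_n=O_L\otimes 1+1\otimes O_R+\sum_a s_a\,h_L^a\otimes h_R^a , \tag{2}$$

where the $h^a_L$, and likewise the $h^a_R$, are traceless and orthonormal. For the chaotic Ising chain they observed a bond dimension of roughly $n^2$, and asked why it is so small. Here we ask how much truncation can achieve in general.

The closest rigorous results concern ranks. Arad, Kitaev, Landau and Vazirani [3] bounded the Schmidt rank of a degree-$n$ polynomial of a 1d Hamiltonian by $e^{O(\sqrt n\log n)}$, and their argument applies equally to $\mathcal L$. It underlies the compression of thermal states [4] and the recent, nearly optimal compression of time evolution [5]. The argument lets each term factorize across its own cut. Moving all terms to a common cut then has a cost exponential in the distance, which leaves $\sqrt n$ in the exponent.

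In the other direction, Pozsgay [6] found an integrable circuit whose Heisenberg operators need bond dimension $e^{c\sqrt t}$ at fixed error. The entanglement of Krylov bases has been studied numerically [7] and used as an input to bounds on dynamics [8]. We know of no earlier bound, upper or lower, on the growth of the bond dimension of Lanczos operators that accounts for truncation.

Our first result bounds the entropy $S$ of the normalized spectrum $s_a^2$. For a nearest-neighbor chain with local dimension $d$ and couplings of norm at most one,

$$S(O_n)=O\!\left(\frac n{b_n}\log (nd)\right)\qquad\text{whenever } b_{n-1}\le2b_n. \tag{3}$$

The same bound holds for the logarithm of the bond dimension at fixed discarded fraction. Chaotic chains are expected to have $b_n\sim\alpha n/\log n$ [2], and Eq. (3) then replaces $\sqrt n\log n$ by $\log^2n$. Our second result is a solvable chain with $b_n=\sqrt{6n}$ and $S(O_n)\ge c\sqrt n\log d$. It shows that, in the worst case, allowing a constant error does not improve the exponent $1/2$ of Ref. [3].

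The paper has two parts. Sections II–V give the upper bound: the idea, the notation, the sum rule, and its consequences for compression. Section VI gives the lower bound. We conclude in Section VII, and the Appendices prove the technical statements.

## II. The Idea of the Sum Rule

Each term of $\mathcal L^nO$ is built from $n$ local commutators. If the resulting string covers $w$ bonds, a typical bond has been used only $n/w$ times. A single use passes $O(\log nd)$ bits across the bond, namely which operator acted and at which step. This suggests $S\lesssim(n/w)\log nd$. Moreover, $\mathcal L$ has norm $O(w)$ on such strings, so a large $b_n$ requires $w\gtrsim b_n$. Together these give Eq. (3).

This count is not a proof. The terms are not orthogonal, and the recursion (1) creates large cancellations among them, so a property of most terms need not survive in their sum.

We avoid the terms altogether. We treat the left half of the chain as a control system driven through its last site, and grade its operators by the cost of reaching them. The cost is a Hermitian observable with values between $0$ and $n$. Moving the cut by one site raises it by at least $m$, except on a subspace of dimension $(nd)^{O(m)}$. Translation invariance then limits how much weight can lie outside these small subspaces.

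## III. Review of Almost-Schmidt Values

Each site $j\in\mathbb Z$ carries the algebra $\mathcal A_j$ of $d\times d$ matrices. For finitely supported operators we use $\langle Q,Q'\rangle=\mathrm{Tr}[Q^\dagger Q']/\mathrm{Tr}[1]$. Fix an orthonormal on-site basis containing $1$. A *string* $P\ne1$ is a finite product of basis elements. Its *span* $w(P)$ is the distance between its first and last non-identity sites.

A *uniform operator* is a formal sum $\Psi=\sum_P\Psi(P)P$ that is invariant under the translation $T$. It is *strictly local* if its strings have bounded span. Uniform operators carry the inner product per site,

$$\langle\Psi,\Phi\rangle=\sum_{P\text{ ends at }0}\overline{\Psi(P)}\,\Phi(P).$$

For a finitely supported traceless $Q$ it satisfies

$$\Big\langle\Psi,\sum_jT^jQ\Big\rangle=\sum_P\overline{\Psi(P)}\,Q(P). \tag{4}$$

The *straddling part* $M_x$ of $\Psi$ is the sum of its terms that act on both sides of the cut $x|x+1$. The Schmidt values $s_1\ge s_2\ge\cdots$ of $M_x$ are the almost-Schmidt values of Eq. (2). An iMPO of bond dimension $\chi$, in the regular form of Ref. [1], has at most $\chi$ nonzero values. The weight discarded at a bond is

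$$\tau(\chi)=\sum_{a>\chi}s_a^2 .$$

A string straddles $w(P)$ cuts. For $\|\Psi\|=1$, the total weight $\tau(0)$ is therefore the mean span $\bar w$.

**Definition 1.** Let $\Psi$ be strictly local with $\|\Psi\|=1$ and $\bar w>0$, and let $0<\varepsilon<1$.

- $S$ is the Shannon entropy of the distribution $s_a^2/\bar w$.
- $\chi_\varepsilon$ is the least $\chi$ with $\tau(\chi)\le\varepsilon\,\tau(0)$.
- $\chi_\varepsilon^{\rm site}$ is the least $\chi$ for which some uniform $\Phi$, with at most $\chi$ nonzero almost-Schmidt values, has $\|\Psi-\Phi\|^2\le\varepsilon$.

If $\bar w=0$, all three are set to zero. A lower bound on $\chi_\varepsilon^{\rm site}$ applies to every first degree iMPO [1], whatever algorithm produced it.

In Sections IV and V we take

$$H=\sum_jh_{j,j+1},\qquad O=\sum_jo_{j,j+1}, \tag{5}$$

both Hermitian and translation invariant. The operator norm of $h$ is at most $J$, $o$ is traceless, and $\|O\|=1$. Any finite range reduces to this case by grouping sites, which changes none of $b_n$, $S$ and $\chi_\varepsilon$.

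## IV. A Sum Rule for Operator Entanglement

**Theorem 2.** *Let $H$ and $O$ be as in Eq. (5), and let $\Psi=p(\mathcal L)O$ for a polynomial $p$ of degree at most $n$, where $n\geq1$. With $R=(n+1)d^4$,*

$$\sum_{m\ge1}\tau(R^{m+2})\le n\,\|\Psi\|^2. \tag{6}$$

The bound does not involve the coefficients of $p$, so cancellations are harmless. Its proof bounds a spectrum by means of a flag of subspaces, a strategy akin to that used for tensor functionals in Ref. [10].

### A. Reachable Spaces

Write $V_j=[h_{j,j+1},\cdot\,]$. For the half chain ending at site $x$, put $\mathcal L_x=\sum_{j<x}V_j$ and $O_{\le x}=\sum_{j<x}o_{j,j+1}$. Let $v_{x,k}$ be the sum of the terms of $\mathcal L_x^kO_{\le x}$ that are not the identity at site $x$. This is a finite sum.

**Definition 3.** A *word at $x$* starts from a *source*, which is either an element of $\mathcal A_x$ (cost $0$) or some $v_{x,k}$ (cost $k$). It then applies a sequence of moves, each of cost $1$. A move is either $\mathcal L_x$ or a *control*, meaning any linear map on the factor $\mathcal A_x$. The **reachable space** $\mathcal F_x^k$ is the span of the words of cost at most $k$. It is zero for $k<0$.

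**Lemma 4.** *(a) The left factors of the straddling part $M_x$ of $\Psi$ can be chosen in $\mathcal F_x^n$.*

*(b) A word at $x$ with cost $k$ and $m$ controls lies in $\mathcal F_{x-1}^{k-m}\otimes\mathcal A_x$.*

The proof is in Appendix A. Part (b) says that a control at site $x$ costs nothing when seen from the cut one site to the left.

### B. Proof of the Sum Rule

Abbreviate $\mathcal F^k=\mathcal F_0^k$ and $\mathcal E^k=\mathcal F_{-1}^k\otimes\mathcal A_0$. Let $[\mathcal X]$ denote the orthogonal projector onto a subspace $\mathcal X$. Define the cost observables

$$K=\sum_{k=0}^{n-1}\big(1-[\mathcal F^k]\big),\qquad K'=\sum_{k=0}^{n-1}\big(1-[\mathcal E^k]\big).$$

Both lie between $0$ and $n$. The observable $K'$ is the translate of $K$ acting on the sites $\le-1$, and it annihilates the identity on those sites. Lemma 4(b) gives $\mathcal F^k\subset\mathcal E^k$, so $D=K-K'\ge0$.

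*Step 1: the mean of $D$.* Let $e$ and $e'$ be the sums of the terms of $\Psi$ that end and start at site $0$, respectively. The terms that start at or before $0$ and end at or after $0$ add up to

$$N=M_0+e=M_{-1}+e'.$$

The operators $M_0$ and $e$ have orthogonal factors on the sites $>0$. Hence $\langle N,K'N\rangle=\langle M_0,K'M_0\rangle+\langle e,K'e\rangle$. On the other hand $K'e'=0$, so translation invariance gives $\langle N,K'N\rangle=\langle M_0,KM_0\rangle$. Subtracting,

$$\langle M_0,DM_0\rangle=\langle e,K'e\rangle\le n\|\Psi\|^2. \tag{7}$$

*Step 2: $D$ has few small eigenvalues.* Fix $m\ge1$. Let $\mathcal W$ be the span of the words at $0$ with cost at most $n$ and fewer than $m$ controls. By Lemma 4(b),

$$\mathcal F^k\subset\mathcal E^{k-m}+\mathcal W\qquad(0\le k\le n). \tag{8}$$

After padding with identity controls, such a word is specified by a source, $m$ powers of $\mathcal L_0$ between $0$ and $n$, and $m-1$ controls. The sources span at most $d^2+n+1\le R$ dimensions and the controls span $d^4$. Thus $\dim\mathcal W\le(n+1)R^m$.

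Let $\mathcal N^k$ be the orthogonal complement of $\mathcal E^{k-m}$ within $\mathcal E^{k-m}+\mathcal W$. The vectors $v\in\mathcal F^n$ orthogonal to $\mathcal N^0,\dots,\mathcal N^n$ form a subspace of codimension at most $(n+1)\dim\mathcal W\le R^{m+2}$.

For these vectors, Eq. (8) gives $\|[\mathcal F^k]v\|\le\|[\mathcal E^{k-m}]v\|$. Taking $k=n$ shows that $v\in\mathcal E^{n-m}$. The following sum then telescopes:

$$\langle v,Dv\rangle\ge\sum_{k=0}^{n-1}\Big(\|[\mathcal E^k]v\|^2-\|[\mathcal E^{k-m}]v\|^2\Big)=\sum_{k=n-m}^{n-1}\|[\mathcal E^k]v\|^2=m\|v\|^2 .$$

Let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $D$ compressed to $\mathcal F^n$. By the min-max principle, $\lambda_a\ge m$ whenever $a>R^{m+2}$.

*Step 3.* By Lemma 4(a), the left reduced density matrix of $M_0$ is supported in $\mathcal F^n$. Its eigenvalues are $s_a^2$. The trace of a product of two Hermitian matrices is at least the pairing of their eigenvalues in opposite orders, so

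$$\langle M_0,DM_0\rangle\ge\sum_as_a^2\lambda_a\ge\sum_{m\ge1}\tau(R^{m+2}).$$

Together with Eq. (7), this proves Theorem 2. ∎

### C. Entropy and Discarded Weight

**Proposition 5.** *In the setting of Theorem 2, if $\|\Psi\|=1$ and $\bar w>0$, then*

$$\log\chi_\varepsilon\le\Big(3+\frac n{\varepsilon\bar w}\Big)\log R,\qquad S\le1+2\Big(3+\frac n{\bar w}\Big)\log R. \tag{9}$$

*Proof.* Since $\tau$ is non-increasing, Eq. (6) gives $\tau(R^{m+2})\le n/m$. Taking $m=\lceil n/(\varepsilon\bar w)\rceil$ proves the first bound.

Next, $\log_Ra\le3+\#\{m\ge1:a>R^{m+2}\}$, so $\sum_as_a^2\log a\le(3\bar w+n)\log R$. Gibbs' inequality against the distribution $6/(\pi a)^2$ gives $S\le1+2\sum_a(s_a^2/\bar w)\log a$. ∎

Since $\bar w\le n+1$, we obtain $\bar wS=O(n\log nd)$. The logarithm is needed even for qubits. Take the critical Ising chain in Majorana form, $H=i\sum_a\gamma_a\gamma_{a+1}$, and let $G_r=i\sum_a(-1)^a\gamma_a\gamma_{a+r}$ with $G_0=0$. Then $\mathcal LG_r=4i(G_{r-1}-G_{r+1})$, so the seed $G_1$ gives $O_n\propto G_{n+1}$. This operator has $n+1$ equal almost-Schmidt values, with $\bar w=(n+1)/2$ and $S=\log(n+1)$.

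## V. Compression of Lanczos Operators

### A. Fast Growth Implies Compressibility

To use Eq. (9) we need long strings. The next lemma extracts them from the familiar bound on a commutator by the size of its support [2]. It is proved in Appendix A.

**Lemma 6.** *Let $\Psi,\Phi$ be strictly local with unit norm, and put $\beta=|\langle\Psi,\mathcal L\Phi\rangle|$. If $\beta\ge24J$ and $\|\mathcal L\Phi\|^2\le5\beta^2$, then $\Psi$ has mean span $\bar w\ge\beta/(160J)$.*

**Theorem 7.** *Let $H$ and $O$ be as in Eq. (5). If $b_n>0$ and $b_{n-1}\le2b_n$, then $O_n$ satisfies*

$$\log\chi_\varepsilon\le\Big(3+\frac{160Jn}{\varepsilon b_n}\Big)\log R,\qquad S\le1+2\Big(3+\frac{160Jn}{b_n}\Big)\log R. \tag{10}$$

*Every nonzero nested commutator $\mathcal L^nO$ with $n\ge1$, once normalized, satisfies Eq. (10) with $b_n$ replaced by $\|\mathcal L^nO\|^{1/n}$.*

*Proof.* Take $\Psi=O_n$ and $\Phi=O_{n-1}$. Then $\beta=b_n$ and $\|\mathcal L\Phi\|^2=b_n^2+b_{n-1}^2\le5\beta^2$. If $\beta\ge24J$, combine Lemma 6 with Proposition 5. Otherwise Eq. (10) follows from the trivial rank bound $d^{2(n+1)}\le R^n$.

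For nested commutators, take $\Psi\propto\mathcal L^nO$ and $\Phi\propto\mathcal L^{n-1}O$. Then $\beta=\|\mathcal L\Phi\|=\|\mathcal L^nO\|/\|\mathcal L^{n-1}O\|$. These ratios are non-decreasing in $n$ by Cauchy–Schwarz, so $\beta\ge\|\mathcal L^nO\|^{1/n}$. ∎

Equation (3) follows because $b_n\le2J(n+3)$, by Eq. (A2). In particular, every chain with $b_n\sim\alpha n/\log n$ has $S(O_n)=O(\log^2n)$.

### B. The Chaotic Ising Chain

For the model simulated in Ref. [1], part of this conclusion needs no hypothesis.

**Proposition 8.** *Let $H=\sum_j(h_{zz}Z_jZ_{j+1}+h_xX_j+h_zZ_j)$ with all three couplings nonzero, and let $O=\sum_jZ_j$. There is a constant $C$ such that*

$$S\le C\log^2n,\qquad\chi_\varepsilon\le e^{C\log^2n/\varepsilon}$$

*hold for*

*(a) the normalized $\mathcal L^nO$, at all large $n$;*

*(b) $O_n$, at every large $n$ with $b_n=\max_{j\le n}b_j$.*

*There are infinitely many indices as in (b). They include all large $n$ if $b_n$ is eventually non-decreasing.*

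*Proof.* Cao's positivity argument [9], recalled in Appendix A, gives $\|\mathcal L^nO\|^{1/n}\ge cn/\log n$. With Theorem 7 this proves (a).

By Eq. (1), $\|\mathcal L^nO\|\le(2\max_{j\le n}b_j)^n$. The running maximum is therefore at least $cn/(2\log n)$, so $b_n$ attains it infinitely often. At these indices $b_{n-1}\le b_n$, and Theorem 7 applies. ∎

## VI. An Incompressible Example

### A. The Model

Put a spin-1/2 on each site $j$ and a $q$-state *color* on each bond $y\in\mathbb Z+\frac12$. The color at $j-\frac12$ is assigned to site $j$, so $d=2q$. Let $\nu_y=(1-Z_{y-1/2}Z_{y+1/2})/2$ count the domain walls on bond $y$. The operator

$$t_j=X_j\,\nu_{j-1/2}(1-\nu_{j+1/2})\,\mathrm{SWAP}_{j-1/2,\,j+1/2}$$

moves a wall one step to the right and exchanges the two colors involved. Define

$$H=\sum_j\big(t_j+[t_{j+1},t_j]\big)+\text{h.c.},\qquad O=\sum_jZ_j . \tag{11}$$

Each term acts on at most four consecutive sites.

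**Theorem 9.** *The chain (11) has $b_n=\sqrt{6n}$. For each $0<\varepsilon<1$ there are $c_\varepsilon>0$ and $n_\varepsilon$ such that, for all $q\ge2$ and $n\ge n_\varepsilon$, both $\chi_\varepsilon(O_n)$ and $\chi_\varepsilon^{\rm site}(O_n)$ lie between*

$$q^{c_\varepsilon\sqrt n}\quad\text{and}\quad q^{23\sqrt n}.$$

*Also $S(O_n)\ge\frac12c_{1/2}\sqrt n\log q$ for $n\ge n_{1/2}$.*

For this chain Theorem 7 gives $S=O(\sqrt n\log nq)$. It is thus sharp up to $\log n$ at fixed $q$, and up to an absolute constant when $q\ge n$.

The ingredients have precedents. The first term of $H$ is the Kramers–Wannier dual of an XXC model [11]. Reading $Z_j$ as a Fermi sea in operator space goes back to Ref. [12], and the resulting oscillator algebra appears in Ref. [9] for the critical Ising chain. Colors convert a particle imbalance into entanglement in Ref. [6], where the imbalance is a fluctuation of size $\sqrt t$.

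Here the time $t$ corresponds to $n\approx6t^2$, so such a fluctuation would give only $n^{1/4}$. The new point is that the second term of $H$ gives the Lanczos operators an imbalance proportional to their whole length.

### B. Exact Lanczos Operators

We first remove the colors by setting $q=1$. On a window $[-N,N]$, trade the spins for $Z_{-N}$ and the walls. A Jordan–Wigner transformation gives $t_j=c^\dagger_{j+1/2}c_{j-1/2}$, so that

$$H=\sum_y(c^\dagger_{y+1}c_y+c^\dagger_{y+2}c_y)+\text{h.c.},\qquad Z_j=Z_{-N}\prod_{-N<y<j}(1-2\nu_y).$$

A *configuration* is $Z_{-N}$ times an ordered product with one factor per bond, chosen from

$$1,\qquad\sqrt2\,c_y^\dagger,\qquad\sqrt2\,c_y,\qquad1-2\nu_y=[c_y,c_y^\dagger].$$

We read these factors as an empty bond, a $+$ particle, a $-$ particle, and both particles. Configurations are orthonormal. Apart from $Z_{-N}$ they are the antisymmetrized fermion monomials, on which a quadratic commutator acts as a one-body operator. In terms of the annihilators $\eta_{\pm,y}$ of the two species,

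$$[c_y^\dagger c_{y'},\cdot\,]=\eta^\dagger_{+,y}\eta_{+,y'}-\eta^\dagger_{-,y'}\eta_{-,y}. \tag{12}$$

The operator $Z_0$ is the Fermi sea $\Omega$, with both species filling $y<0$. We let $N\to\infty$ and keep the configurations obtained from $\Omega$ by moving finitely many particles. The *radius* $\ell$ of a configuration is the least integer $\ge0$ such that it agrees with $\Omega$ on $|y|>\ell$.

Such a configuration is traceless, conserves the number of walls, acts within $[-\ell,\ell]$, and commutes with $Z_{\pm\ell}$. Translation by $j$ adds $j$ particles of each species, so translates by different amounts are orthogonal. Hence $\psi\mapsto\sum_jT^j\psi$ is an isometry into the uniform operators.

For $r>0$, the currents $\alpha_{\sigma,r}=\sum_y\eta^\dagger_{\sigma,y}\eta_{\sigma,y+r}$ annihilate $\Omega$. They obey the standard relations $[\alpha_{\sigma,r},\alpha^\dagger_{\sigma',r'}]=r\,\delta_{\sigma\sigma'}\delta_{rr'}$ [13]. By Eq. (12),

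$$\mathcal L=A+A^\dagger,\qquad A=\sum_{\sigma=\pm}\sigma(\alpha_{\sigma,1}+\alpha_{\sigma,2}),\qquad[A,A^\dagger]=6 .$$

Thus $b_n=\sqrt{6n}$, and the Lanczos vectors are the oscillator states

$$\psi_n=(6^nn!)^{-1/2}(A^\dagger)^n\Omega .$$

Their configurations have radius at most $2n$.

Now restore the colors. Let $s,s'$ be spin states of a window with equally many walls. Let $U_{ss'}$ permute the colors, sending the $i$th wall of $s'$ to the $i$th wall of $s$, and likewise for the bonds without walls. For a spin operator $Q$ that conserves the wall number and the two end spins, put

$$\iota Q=\sum_{s,s'}Q_{ss'}\,|s\rangle\langle s'|\otimes U_{ss'} .$$

Since $U_{ss'}U_{s's''}=U_{ss''}$ and $U_{ss}=1$, the map $\iota$ is a $*$-homomorphism that preserves the normalized trace. It is unchanged when the window is enlarged. It fixes $Z_j$ and sends the colorless $t_j$ to the colored one. Therefore, for every $q$,

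$$b_n=\sqrt{6n},\qquad O_n=\sum_jT^j\iota\psi_n .$$

### C. Flow and Entanglement

Define the *flow* through the cut $x|x+1$ by $\Delta_x=[\sum_{y>x}\nu_y,\cdot\,]$. On $|s\rangle\langle s'|$ it is the net number of walls carried across the cut. By Eq. (12) it is also diagonal on configurations. There it equals $N_x^+-N_x^-$, where $N_x^\sigma$ counts the particles of species $\sigma$ at $y>x$.

**Lemma 10.** *Suppose $Q$ has components only with $|\Delta_x|\ge m$. Let $B$ be a finitely supported operator of Schmidt rank at most $r$ across $x|x+1$. Then*

$$|\langle\iota Q,B\rangle|\le\sqrt r\,q^{-m}\,\|Q\|\,\|B\| .$$

*Proof.* The permutation $U_{ss'}$ carries $|\Delta_x|$ colors across the cut in each direction. Up to permutations on the two sides, it is a product of $|\Delta_x|$ swaps. Its nonzero Schmidt values therefore all equal $q^{-|\Delta_x|}$.

Each color block $B_{ss'}=\langle s|B|s'\rangle$ has Schmidt rank at most $r$. Whenever $Q_{ss'}\neq0$, this gives $|\langle U_{ss'},B_{ss'}\rangle|\le\sqrt r\,q^{-m}\|B_{ss'}\|$. Sum over $s,s'$ and use Cauchy–Schwarz. ∎

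It remains to show that the flow is of order $\sqrt n$ almost everywhere inside $\psi_n$. Let $\mathbb P_n$ be the distribution of configurations given by the squared amplitudes of $\psi_n$. It does not depend on $q$. Put $\rho=\sqrt{n/6}$ and

$$g_\theta(k)=2\cos(k+\theta)+4\cos(2k+\theta),\qquad G(\theta)=\max_k|g_\theta(k)|,$$

$$f(\xi,\theta)=\int_0^{2\pi}\frac{dk}{2\pi}\Big[(g_\theta(k)-\xi)_+-(-g_\theta(k)-\xi)_+\Big].$$

Note that $\sqrt{10}\le G\le6$. Below, $\Pr$ refers to a uniformly random angle $\theta$.

**Proposition 11.** *Let $\mu>0$, and let $x=x(n)$ be integers with $x/\rho\to\xi$. Then*

*(a) $\limsup_n\mathbb P_n(|\Delta_x|<\mu\rho)\le\Pr(|f(\xi,\theta)|\le\mu)$;*

*(b) $\limsup_n\mathbb P_n(\ell\ge|x|)\le\Pr(G(\theta)\ge|\xi|)$;*

*(c) $\mathbb P_n(\ell>7\rho)\le Ce^{-c\sqrt n}$ for some constants $C,c>0$.*

*Moreover, (d) $f(\xi,\theta)\ne0$ for almost every pair $(\xi,\theta)$ with $|\xi|<G(\theta)$.*

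The proof is in Appendix B. It writes $\psi_n$ as a superposition of coherent states of phase $\theta$, each with flow profile $\rho f$. Real-time evolution produces only the phases $\theta=\pm\pi/2$. For these, $g_\theta$ is odd and $f$ vanishes identically, so the macroscopic flow is specific to the Lanczos basis.

### D. Proof of Theorem 9

Fix $\mu>0$, to be chosen below, and let $\chi\le q^{\mu\rho}$. Then

$$\delta_n:=q^{-\mu\rho}\sqrt{(\chi+2)(4n+1)}\longrightarrow0$$

uniformly in $\chi$ and in $q\ge2$.

*Lower bound at a bond.* The finite sum $\Xi=\sum_{|j|\le2n}T^j\iota\psi_n$ has squared norm $4n+1$. At the cut $0|1$ it has the same straddling part as $O_n$. A configuration translated by $j$ can straddle this cut only if $\ell\ge|j|$. By orthogonality, $\tau(0)\le\sum_x\mathbb P_n(\ell\ge|x|)$. Parts (b) and (c) and the reverse Fatou lemma give

$$\limsup_n\frac{\tau(0)}\rho\le\Lambda:=\int d\xi\,\Pr(G\ge|\xi|). \tag{13}$$

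Let $Y$ be the part of $\Xi$ with $|\Delta_0|\ge\mu\rho$, so that

$$\langle Y,\Xi\rangle=\|Y\|^2=\sum_x\mathbb P_n(|\Delta_x|\ge\mu\rho).$$

Let $B$ be $\Xi$ with its straddling part truncated to $\chi$ Schmidt values. Then $\|\Xi-B\|^2=\tau(\chi)$, $\|B\|\le\|\Xi\|$, and $B$ has Schmidt rank at most $\chi+2$. Pairing $\Xi-B$ with $Y$ and using Lemma 10 gives $\sqrt{\tau(\chi)}\ge\|Y\|-\delta_n$. By part (a) and Fatou's lemma,

$$\liminf_n\frac{\tau(\chi)}\rho\ge\int d\xi\,\Pr(|f|>\mu). \tag{14}$$

By part (d), the limit of the right side as $\mu\to0$ is at least $\Lambda$. Choose $\mu$ so that the right side exceeds $\varepsilon\Lambda$. Equations (13) and (14) hold uniformly in $q$, so $\chi_\varepsilon>q^{\mu\rho}$ for all large $n$.

For the entropy, note that $s_a^2/\bar w\le1/a$. More than half of the weight lies on $a\ge\chi_{1/2}$. Hence $S\ge\frac12\log\chi_{1/2}$.

*Lower bound per site.* By part (d) and Fubini's theorem, some $\xi\in(0,1)$ has $f(\xi,\theta)\ne0$ for almost every $\theta$. Choose $\mu$ with $\Pr(|f(\xi,\theta)|\le\mu)<1-\varepsilon$, and set $x=\lfloor\xi\rho\rfloor$. Split $\psi_n=\psi^{\rm lo}+\psi^{\rm hi}$, where $\psi^{\rm lo}$ is the part with $|\Delta_x|<\mu\rho$.

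Let $\Phi$ be uniform, of finite norm, with at most $\chi$ nonzero almost-Schmidt values. Let $B$ be the sum of its terms inside $[-2n,2n]$. Then $\|B\|^2\le(4n+1)\|\Phi\|^2$, and $B$ has Schmidt rank at most $\chi+2$. By Eq. (4) and Lemma 10,

$$|\langle O_n,\Phi\rangle|\le\|\psi^{\rm lo}\|\,\|\Phi\|+|\langle\iota\psi^{\rm hi},B\rangle|\le\big(\|\psi^{\rm lo}\|+\delta_n\big)\|\Phi\| .$$

By part (a), the square of the bracket is below $1-\varepsilon$ for large $n$. Hence $\|O_n-\Phi\|^2>\varepsilon$.

*Upper bound.* Delete from $\psi_n$ the configurations with $\ell>7\rho$. The resulting uniform operator has span at most $14\rho$. It therefore has at most $(2q)^{28\rho}\le q^{23\sqrt n}$ nonzero almost-Schmidt values.

By part (c), the squared error is at most $Ce^{-c\sqrt n}$ per site, and at most $4n+1$ times that at a bond. Both tend to zero, while $\tau(0)\to\infty$ by Eq. (14). ∎

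## VII. Conclusions

A polynomial of degree $n$ in the Liouvillian has a budget of $O(n\log nd)$ for the product of mean span and entropy. Chains with rapidly growing Lanczos coefficients spend this budget on span, and their Lanczos operators are weakly entangled at a bond. The chain (11) spends it about equally on both, and its Lanczos operators cannot be compressed below $q^{c\sqrt n}$ at any fixed accuracy.

This gives a rigorous mechanism for small bond dimensions in chaotic chains, but it does not prove the $n^2$ law observed in Ref. [1]. Our upper bound is quasi-polynomial. It concerns a fixed discarded *fraction* at a bond, whereas that simulation aimed at nearly lossless truncation. A long string crosses many bonds, so a small fraction at each bond need not give a small error per site, or accurate later Lanczos coefficients.

Two questions remain open. Is $\chi_\varepsilon$ in fact polynomial for the chaotic Ising chain? And is Theorem 7 sharp at growth rates between $\sqrt n$ and $n/\log n$?

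## Appendix A: Proofs for the Upper Bound

*Proof of Lemma 4.* Let $\mathcal R$ be the space of formal sums of strings on the sites $>x$, including the identity. The map $V_x$ is a sum of tensor products of on-site maps. Hence $\mathcal L$ sends $\mathcal F_x^k\otimes\mathcal R$ into $\mathcal F_x^{k+1}\otimes\mathcal R$, and so does $V_x$ alone. Also $O-O_{\le x}\in\mathcal F_x^0\otimes\mathcal R$.

Since $(\mathcal L-\mathcal L_x)\mathcal L_x^iO_{\le x}=V_xv_{x,i}$, telescoping gives

$$\mathcal L^kO-\mathcal L_x^kO_{\le x}=\mathcal L^k(O-O_{\le x})+\sum_{i=0}^{k-1}\mathcal L^{k-1-i}V_xv_{x,i}\ \in\ \mathcal F_x^k\otimes\mathcal R. \tag{A1}$$

The straddling part is obtained by projecting out the identity on each side. This removes $\mathcal L_x^kO_{\le x}$, and it preserves $\mathcal F_x^k$ because $1\in\mathcal F_x^0$. That proves (a).

For (b), apply Eq. (A1) at the cut $x-1|x$ of the half chain ending at $x$:

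$$\mathcal L_x^kO_{\le x}-\mathcal L_{x-1}^kO_{\le x-1}\in\mathcal F_{x-1}^k\otimes\mathcal A_x .$$

Projecting out the identity at site $x$ gives $v_{x,k}\in\mathcal F_{x-1}^k\otimes\mathcal A_x$. The other sources lie in $\mathcal F_{x-1}^0\otimes\mathcal A_x$. A move $\mathcal L_x=\mathcal L_{x-1}+V_{x-1}$ raises the upper index by at most one. A control at $x$ does not raise it. ∎

*Proof of Lemma 6.* Let $\Psi_\bullet$ be the sum of the terms of $\Psi$ that act on site $0$ or site $1$. By Eq. (4),

$$\langle\Psi,\mathcal L\Phi\rangle=\langle\Psi_\bullet,V_0\Phi_\bullet\rangle .$$

In particular, $\mathcal L$ is symmetric. The map $V_0$ has norm at most $2J$.

If $\Phi$ has span at most $w$, then $\|\Phi_\bullet\|^2\le(w+2)\|\Phi\|^2$, and $\mathcal L\Phi$ has span at most $w+1$. Applying the identity to $\langle\mathcal L\Phi,\mathcal L\Phi\rangle$ gives

$$\|\mathcal L\Phi\|\le2J(w+3)\|\Phi\|\qquad\text{for span}\le w. \tag{A2}$$

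Now take $w=\beta/(8J)\ge3$, and split $\Psi=\Psi^\le+\Psi^>$ at span $w$. Then

$$\beta\le\|\mathcal L\Psi^\le\|+\|\Psi^>\|\,\|\mathcal L\Phi\|\le\frac\beta2+\sqrt5\,\beta\,\|\Psi^>\| .$$

So $\|\Psi^>\|^2\ge1/20$, and $\bar w\ge w/20$. ∎

*The Ising moment bound, following Ref. [9].* Using $H\to-H$ and global spin rotations, assume $h_{zz},h_z>0>h_x$. In the basis of strings built from $1,X,iY,Z$, all matrix elements of $\mathcal L$ are then non-negative. Any family of paths therefore bounds the coefficients of $\mathcal L^nO$ from below.

Alternating the $X$ and $ZZ$ terms turns $Z$ into $X^{\otimes k}Z$ in $2k$ steps. Spend the remaining steps on the longitudinal field, which exchanges $X\leftrightarrow iY$ at any of these $k$ sites. The resulting amplitude is shared among at most $2^k$ strings, no two of which are translates. Hence

$$\|\mathcal L^nO\|\ge2^{-k/2}\,|4h_{zz}h_x|^k\,(2h_zk)^{n-2k}.$$

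The choice $k=\lfloor n/\log n\rfloor$ gives $\|\mathcal L^nO\|\ge(cn/\log n)^n$ for large $n$.

## Appendix B: Proofs for the Example

This appendix proves Proposition 11. We estimate coherent states first, then transfer the estimates to $\psi_n$.

### 1. Coherent States

Put $z=\rho e^{i\theta}$ and $\pi_j=e^{-n}n^j/j!$. Consider the unit vector

$$|\theta\rangle=e^{-n/2}e^{zA^\dagger}\Omega=\sum_{j\ge0}\sqrt{\pi_j}\,e^{ij\theta}\psi_j ,$$

and let $\mathbb P_\theta$ be its distribution of configurations. The two species are independent. Species $\sigma$ follows the Schur measure with parameters $t_1=t_2=\sigma z$, all other $t_r=0$, and $t'=\bar t$.

We use two published facts.

- For $t'=\bar t$, the Schur measure is determinantal with kernel $\sum_{i\in\{1/2,\,3/2,\dots\}}u_{y+i}\overline{u_{y'+i}}$. Here $\sum_ru_re^{irk}=\exp\sum_r(t_re^{irk}-\bar t_re^{-irk})$ [13, Theorems 1 and 2].
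- The number of points of a determinantal process with a Hermitian trace-class kernel is distributed as a sum of independent Bernoulli variables [14].

For species $+$, the generating function is $u(k)=e^{i\rho\varphi(k)}$, where

$$\varphi(k)=2\sin(k+\theta)+2\sin(2k+\theta),\qquad\varphi'=g_\theta .$$

For species $-$ it is $\overline{u(k)}$. The numbers $p_r=|u_r|^2$ sum to one, and the density of species $\sigma$ at $y$ is $\sum_{\sigma r>y}p_r$.

Summing this density gives the mean particle numbers. Counting the particles and holes beyond distance $L$ bounds the radius. For integers $x$ and $L\ge0$,

$$\mathbb E_\theta N_x^\sigma=\sum_r(\sigma r-x)_+\,p_r,\qquad\mathbb P_\theta(\ell>L)\le2\sum_r(|r|-L)_+\,p_r. \tag{B1}$$

*Radius.* Shift the Fourier contour by $\pm i\kappa$, with $0<\kappa\le1$. This gives

$$|u_r|\le\exp\big[\rho(\kappa G(\theta)+C\kappa^2)-\kappa|r|\big].$$

Given $\delta>0$, take $\kappa$ small enough that $C\kappa\le\delta/2$. Then Eq. (B1) yields

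$$\mathbb P_\theta\big(\ell>(G(\theta)+\delta)\rho\big)\le C_\delta e^{-c_\delta\rho} \tag{B2}$$

uniformly in $\theta$.

*Flow.* Under $p$, the variable $r/\rho$ has characteristic function

$$\int\frac{dk}{2\pi}\,\overline{u(k)}\,u(k+s/\rho)\longrightarrow\int\frac{dk}{2\pi}\,e^{isg_\theta(k)},$$

and the convergence is uniform in $\theta$. Its second moment is exactly $\int g_\theta^2\,dk/2\pi=10$. Expectations of Lipschitz functions therefore converge along any convergent sequence of angles, and so uniformly in $\theta$. By Eq. (B1), $\mathbb E_\theta\Delta_x/\rho\to f(\xi,\theta)$ uniformly.

Each $N_x^\sigma$ is a Bernoulli sum with mean $O(\rho)$. For fixed $\xi$ and large $n$, Bernstein's inequality gives

$$\mathbb P_\theta\big(|\Delta_x/\rho-f(\xi,\theta)|>\delta\big)\le C_\delta e^{-c_\delta\rho}, \tag{B3}$$

again uniformly in $\theta$.

### 2. From Coherent States to Lanczos Operators

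**Lemma 12.** *Let $E$ be a set of configurations and $I$ a measurable set of angles. If $\mathbb P_\theta(E)\le\zeta$ for all $\theta\notin I$, then*

$$\sqrt{\mathbb P_n(E)}\le\sqrt{\Pr(I)}+2n^{1/4}\sqrt\zeta .$$

*Proof.* We have

$$\psi_n=\pi_n^{-1/2}\int\frac{d\theta}{2\pi}\,e^{-in\theta}|\theta\rangle ,$$

and $\pi_n^{-1/2}\le2n^{1/4}$ by Stirling's bound. The angles outside $I$ contribute at most $2n^{1/4}\sqrt\zeta$ to the norm of the projection onto $E$.

The angles in $I$ contribute a vector of squared norm $\sum_j(\pi_j/\pi_n)\,|\widehat{1_I}(n-j)|^2$. Since $\pi_j\le\pi_n$, Parseval's identity bounds this by $\Pr(I)$. ∎

We apply the lemma three times.

- For part (a), use Eq. (B3) with $I=\{\theta:|f(\xi,\theta)|\le\mu+\delta\}$.
- For part (b), use Eq. (B2) with $I=\{\theta:G(\theta)\ge|\xi|-2\delta\}$.
- For part (c), use Eq. (B2) with $I=\emptyset$ and $\delta=1$.

In the first two cases, let $n\to\infty$ and then $\delta\to0$.

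### 3. The Flow Does Not Vanish

Since $g_\theta$ has mean zero, $f$ is odd in $\xi$. It suffices to treat $\xi>0$. Let

$$\omega(v)=\frac1{2\pi}\sum_{k:\,g_\theta(k)=v}\frac1{|g_\theta'(k)|}$$

be the density of the values of $g_\theta$. It is real analytic away from the critical values, and

$$\partial_\xi^2f=\omega(\xi)-\omega(-\xi).$$

At a critical point, $\sin(k+\theta)+4\sin(2k+\theta)=0$. This forces $|\cos(2k+\theta)|\ge\sqrt{15}/4$. There $g_\theta$ has the sign of $\cos(2k+\theta)$, and $g_\theta''$ has the opposite sign. Every critical point is thus a nondegenerate local maximum of $|g_\theta|$, and the critical values depend analytically on $\theta\in\mathbb R$.

At $\theta=0$ the critical values are $6$, $2$, $-33/8$ and $-33/8$. No two of them sum to zero. By analyticity, the same holds for all but finitely many $\theta\in[0,2\pi]$.

Fix such a $\theta$. The moduli of the critical values cut $(0,G(\theta))$ into finitely many intervals, and $f$ is analytic on each. As $\xi$ increases to the right endpoint of an interval, one of $\omega(\pm\xi)$ diverges while the other stays bounded. So $f$ is not identically zero on that interval, and its zeros there are isolated. This proves part (d). ∎

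## References

[1] D. E. Parker, X. Cao, and M. P. Zaletel, *Local matrix product operators: Canonical form, compression, & control theory*, arXiv:1909.06341.

[2] D. E. Parker, X. Cao, A. Avdoshkin, T. Scaffidi, and E. Altman, *A universal operator growth hypothesis*, Phys. Rev. X **9**, 041017 (2019).

[3] I. Arad, A. Kitaev, Z. Landau, and U. Vazirani, *An area law and sub-exponential algorithm for 1D systems*, arXiv:1301.1162.

[4] T. Kuwahara, Á. M. Alhambra, and A. Anshu, *Improved thermal area law and quasi-linear time algorithm for quantum Gibbs states*, arXiv:2007.11174.

[5] H. Mackay, D. Kim, T. V. Vu, and T. Kuwahara, *Optimal low-rank compression of quantum dynamics*, arXiv:2609.27497.

[6] B. Pozsgay, *Square-root growth of operator entanglement in an integrable brickwork circuit*, arXiv:2609.39401.

[7] A. Gill and T. Sarkar, *Speed limits and scrambling in Krylov space*, arXiv:2408.06855.

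[8] S. Choudhary, S. Mondkar, and U. Sen, *Bounds on entanglement dynamics from Krylov-space spreading*, arXiv:2603.26619.

[9] X. Cao, *A statistical mechanism for operator growth*, arXiv:2012.06544.

[10] M. Christandl, P. Vrana, and J. Zuiddam, *Universal points in the asymptotic spectrum of tensors*, J. Amer. Math. Soc. **36**, 31 (2023).

[11] Z. Maassarani, *The XXC models*, Phys. Lett. A **244**, 160 (1998).

[12] T. Prosen and I. Pižorn, *Operator space entanglement entropy in a transverse Ising chain*, Phys. Rev. A **76**, 032316 (2007).

[13] A. Okounkov, *Infinite wedge and random partitions*, Selecta Math. **7**, 57 (2001), arXiv:math/9907127.

[14] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Determinantal processes and independence*, Probab. Surv. **3**, 206 (2006).
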